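# Convex or Hard: Dichotomies for Support Vector Stabilization with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

Indefinite Kernels, Reproducing Kernel Kreĭn Space, Support Vector Machines, Stationary Points, Schur Complement, CLS-completeness

## Abstract

Learning with an indefinite kernel replaces the minimization of a regularized risk by the search for a stationary point. We determine the cost of this search for support vector classification and regression when the kernel is fixed in advance. For two large classes of efficiently computable kernels there are only two possibilities. Either the problem is convex and solvable in polynomial time, or computing a stationary point to a tolerance given in binary is CLS-complete. In the second case it is also NP-hard to decide whether the problem with hard constraints has a stationary point.

The first class consists of radial and dot product kernels that satisfy a sign condition and a mild smoothness condition, on inputs of unbounded dimension. It contains the hyperbolic tangent and the thin plate spline. The second consists of radial kernels in any fixed dimension $d\ge2$ that are positive at the origin and have a monotone tail with compact support or superexponential decay. Thus the Epanechnikov kernel is hard already in the plane. Both results follow from a structural theorem: in the non-convex case, every symmetric matrix is, up to scale and an arbitrarily small error, a Schur complement of a Gram matrix of the kernel.

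## 1. Why Fix the Kernel?

Mercer's condition gives a kernel machine two things: a Hilbert space of functions and a convex training problem. Ong et al. (2004) showed how to do without the first. They work in a Reproducing Kernel Kreĭn Space and *stabilize* the regularized risk, that is, they look for a stationary point. They prove that such a point, if there is one, has the usual kernel expansion. Their algorithms concern the squared loss, for which stationarity is a linear equation.

This article asks whether one can do without the second. Is there a kernel whose support vector machine is not convex, but can still be stabilized in polynomial time? There are several reasons for asking this one kernel at a time:

- Stationary points are what standard solvers compute on an indefinite Gram matrix (Lin & Lin, 2003; Haasdonk, 2005).
- The hardness of quadratic programming does not answer the question. Fearnley et al. (2024) proved that finding a Karush–Kuhn–Tucker (KKT) point of a quadratic on a box is CLS-complete. This remains true on the simplex (Ghosh & Hollender, 2024), for bilinear objectives (Anagnostides et al., 2026), and with two negative eigenvalues (arXiv:2612.28880). In these results the reduction chooses the matrix. In learning, the kernel and the data dictate it.
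- The Gram matrices of a fixed kernel are very special. A sample of $m$ points in the plane has $2m$ coordinates, whereas a symmetric matrix has $m(m+1)/2$ free entries.
- A kernel may violate Mercer's condition only slightly, and one might hope that training then becomes only slightly harder.

For the two classes described in the abstract, the answer is no, unless every problem in CLS can be solved in polynomial time. One finite sample on which convexity fails, however slightly, is enough to encode every quadratic program on a box. To our knowledge, CLS-hardness was not previously known for any of the standard indefinite kernels.

These are worst-case results at high accuracy. They do not concern the squared loss. Nor do they affect methods that change the spectrum or the regularizer (Loosli et al., 2016; Oglic & Gärtner, 2018), whose optimality conditions are different.

Section 2 states the dichotomies and applies them to the usual examples. Section 3 shows that a kernel is hard if its Gram matrices can simulate all symmetric matrices. Section 4 constructs such simulations in unbounded dimension, and Section 5 in fixed dimension.

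## 2. Stabilization with a Fixed Kernel

Our constructions are built from neutral vectors, that is, nonzero vectors whose inner product with themselves vanishes. We begin with one.

**Example 1 (Three points on a line)** *Let $k(x,x')=(1-\|x-x'\|^2)_+$ and take the points $-t,0,t$ with $\frac12\le t\le1$. Put $w=1-t^2$. Give the middle point the coefficient $1$ and minimize the Gram form over the other two coefficients. The minimizer is $(-w,1,-w)$ and the minimum is $1-2w^2$. This equals $1$ at $t=1$ and $-\frac18$ at $t=\frac12$.*

Near the sign change, the three points act as one variable with almost no quadratic cost. Very weak interactions between distant copies then dominate.

### 2.1. Stationary points

Given data $(x_i,y_i)_{i\le m}$ and $C>0$, consider the problem

$$\underset{g\in\mathcal K,\ b\in\mathbb R}{\text{stabilize}}\quad \tfrac12\langle g,g\rangle_{\mathcal K}+C\sum_{i=1}^m \operatorname{loss}(y_i,g(x_i)+b).$$

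For *classification*, $y_i=\pm1$ and the loss is the hinge loss. For *regression* it is the absolute loss. The first order conditions (Ong et al., 2004, Theorems 11 and 12) say that $f=g+b$ has the form

$$f=\sum_i\alpha_ik(x_i,\cdot)+b,\qquad \sum_i\alpha_i=0, \tag{1}$$

where $-\alpha_i/C$ is a subgradient of the loss at $f(x_i)$. Let $[\alpha_i^-,\alpha_i^+]$ be $[-C,C]$ for regression. For classification let it be $[0,C]$ if $y_i=1$ and $[-C,0]$ if $y_i=-1$.

**Definition 1 (Stationary point)** *A pair $(\alpha,b)$ is $\varepsilon$-stationary if (1) holds and, for all $i$, we have $\alpha_i\in[\alpha_i^-,\alpha_i^+]$ and*

$$\alpha_i<\alpha_i^+\Rightarrow f(x_i)\ge y_i-\varepsilon,\qquad \alpha_i>\alpha_i^-\Rightarrow f(x_i)\le y_i+\varepsilon. \tag{2}$$

These are the approximate KKT conditions of the usual dual problem, with objective $\frac12\alpha^\top K\alpha-y^\top\alpha$ and Gram matrix $K$. They make sense whether or not $k$ has a Kreĭn space.

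We also consider stabilizing $\langle g,g\rangle_{\mathcal K}$ under *hard constraints*: $f(x_i)\ge y_i$ for $i$ in a given set $I$, and $f(x_i)=y_i$ otherwise. Here a stationary point is a feasible $f$ of the form (1) with $\alpha_i\ge0$ and $\alpha_i(f(x_i)-y_i)=0$ for $i\in I$.

### 2.2. Model of computation

The data, $C$ and $\varepsilon$ are rational and written in binary. The kernel is fixed and has the form $\varphi(\|x-x'\|)$ or $\varphi(\langle x,x'\rangle)$.

We always assume that $\varphi$ is *efficient*. This means two things. First, $\varphi(r)$ can be computed within $2^{-B}$ in time polynomial in $B$ and the length of the rational $r$. Second, for some polynomial $p$, we have $|\varphi(r)-\varphi(r')|\le2^{-B}$ whenever $|r|,|r'|\le2^B$ and $|r-r'|\le2^{-p(B)}$.

If an efficient function changes sign on a given interval, bisection finds in polynomial time a rational point where its modulus is at most $2^{-B}$. Indeed, at each midpoint we either certify that the value is small or determine its sign. Constants below depend only on the kernel, and on the dimension when that is fixed. Matrix norms are operator norms.

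The class CLS equals PPAD $\cap$ PLS and captures gradient descent on bounded polytopes (Fearnley et al., 2022). We use three known facts.

- **(F1)** Given a rational symmetric matrix $M$, a vector $q$ and $\delta>0$, it is CLS-complete to find $\alpha\in[-1,1]^n$ with
$$\alpha_i<1\Rightarrow(M\alpha+q)_i\ge-\delta,\qquad \alpha_i>-1\Rightarrow(M\alpha+q)_i\le\delta. \tag{3}$$
Finding an exact KKT point of a rational quadratic on a nonempty polytope is in CLS (Fearnley et al., 2024).
- **(F2)** Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980).
- **(F3)** Let $\psi$ be continuous on $[-1,1]$. If $\psi[R]=(\psi(R_{ij}))$ is positive semidefinite for all correlation matrices $R$ of all sizes, then $\psi$ is a power series with nonnegative coefficients on $[-1,1]$ (Schoenberg, 1942).

As kernel values may be irrational, we call a problem CLS-complete if there are polynomial time reductions in both directions between it and a CLS-complete problem.

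**Definition 2 (Easy and hard kernels)** *A kernel is easy if $\varepsilon$-stationary points for classification and regression can be found in polynomial time. It is hard if both problems are CLS-complete and, in addition, deciding whether a stationary point exists under hard constraints is NP-hard.*

A kernel is *conditionally positive definite* (cpd) if its Gram matrices are positive semidefinite on vectors whose entries sum to zero. In this case the dual problem is convex.

**Proposition 3** *Finding an $\varepsilon$-stationary point reduces to a problem in CLS. A cpd kernel is easy.*

**Proof** Let $\eta=\varepsilon/(2Cm)$. Compute a rational symmetric $K'$ with $\|K'-K\|\le\eta$. An exact KKT point of the dual problem with matrix $K'+\eta I$, together with its multiplier $b$, satisfies (2). If $k$ is cpd, this problem is convex on its feasible set. Apply (F1) and (F2). ■

### 2.3. The dichotomies and examples

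**Theorem 4 (Unbounded dimension)** *Let $\varphi$ be efficient and let the input dimension be part of the instance. Assume one of the following.*

1. *$k(x,x')=\varphi(\|x-x'\|)$, where $\varphi$ is continuously differentiable outside a finite set and $\varphi(r)<\varphi(0)$ for some $r>0$.*
2. *$k(x,x')=\varphi(\langle x,x'\rangle)$, where $\varphi'(0)$ exists and is nonzero, and $\varphi(s)>\varphi(0)$ for all $s>0$.*

*If $k$ is cpd in every dimension, it is easy. Otherwise it is hard.*

Every nonconstant radial profile meets the sign condition in case 1 after multiplication by $-1$, if necessary.

**Definition 5 (Short range)** *A radial profile $\varphi$ has short range if $\varphi(0)>0$ and there are $0<\rho_0<\rho\le\infty$ such that*

- *$\varphi\ne0$ on $[\rho_0,\rho)$, $\varphi=0$ on $[\rho,\infty)$, and $|\varphi|$ is nonincreasing on $[\rho_0,\infty)$;*
- *$\varphi(r+h)/\varphi(r)\to0$ as $r\uparrow\rho$, for every $h>0$.*

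The second condition is automatic if $\rho<\infty$. Every finite combination of Gaussians with $\varphi(0)>0$ has short range.

**Theorem 6 (Fixed dimension)** *Fix $d\ge2$ and let $k(x,x')=\varphi(\|x-x'\|)$ on $\mathbb R^d$, where $\varphi$ is efficient and has short range. If $k$ is positive semidefinite on $\mathbb R^d$, it is easy. Otherwise it is hard.*

| Kernel | Formula, with $r=\Vert x-x'\Vert$ | Verdict |
|---|---|---|
| Epanechnikov | $(1-r^2)_+^p$, rational $p>0$ | hard for each $d\ge2$ |
| Gaussian combination | $e^{-r^2/0.8}+e^{-r^2/1.2}-e^{-r^2/10}$ | hard for each $d\ge2$ |
| Thin plate spline | $r^2\ln r$ | hard in unbounded dimension |
| Hyperbolic tangent | $\tanh(\langle x,x'\rangle-1)$ | hard in unbounded dimension |
| Negated multiquadric | $-\sqrt{1+r^2}$ | easy |

*Table 1. The dichotomies applied to the kernel families of Ong et al. (2004).*

The first kernel in Table 1 has a Fourier transform proportional to $J_{d/2+p}(\|\omega\|)/\|\omega\|^{d/2+p}$, which changes sign. The second has a negative integral. Hence neither is positive semidefinite. The third fails to be cpd on two points at distance greater than $1$. The fourth is treated at the end of Section 4, and the fifth is cpd (Micchelli, 1986).

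## 3. From Schur Complements to Hardness

### 3.1. Simulating a matrix

Let $H$ be a real symmetric $N\times N$ matrix whose indices are divided into $n$ *terminals* and $N-n$ *nodes*. In the *free* case let $W=\mathbb R^N$. In the *balanced* case let $W$ consist of the vectors with zero sum, and require at least one node. Let $W_0$ consist of the vectors in $W$ that vanish on the terminals.

Suppose that $w^\top Hw\ge\gamma\|w\|^2$ on $W_0$, with $\gamma>0$. For $\alpha\in\mathbb R^n$, let $E\alpha$ minimize $a^\top Ha$ among the $a\in W$ with terminal part $\alpha$. This *extension* $E$ is linear and is characterized by

$$w^\top HE\alpha=0\quad\text{for all }w\in W_0. \tag{4}$$

We call $S=E^\top HE$ the Schur complement. In the free case it is the usual one.

**Definition 7 (Simulation)** *$H$ simulates $M$ with accuracy $\delta$ and parameters $(\tau,\gamma,\Gamma)$ if $\gamma$ is as above, $\tau>0$, $\|E\|\le\Gamma$ and $\|S-\tau M\|\le\tau\delta$.*

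**Definition 8 (Schur complete kernel)** *A kernel is Schur complete if, given a rational symmetric $M$ and $\delta>0$, one can compute in polynomial time rational points whose Gram matrix is a balanced simulation of $M$ with accuracy $\delta$. The algorithm must also output rational parameters, with $\Gamma$ an integer written in unary.*

Thus $\tau$ and $\gamma$ may be exponentially small, but $\Gamma$ is polynomially bounded. Two elementary lemmas control the errors.

**Lemma 9** *Let $F:\mathbb R^n\to W$ be linear and let $F\alpha$ have terminal part $\alpha$. Suppose that $|w^\top HF\alpha|\le\eta\|w\|\|\alpha\|$ for all $w\in W_0$ and all $\alpha$. Then*

$$\|E-F\|\le\eta/\gamma,\qquad\|S-F^\top HF\|\le\eta^2/\gamma.$$

*The hypothesis holds in particular if the node rows of $HF$ have norm at most $\eta$.*

**Proof** Put $w=(F-E)\alpha\in W_0$. By (4),
$$\gamma\|w\|^2\le w^\top Hw=w^\top HF\alpha\le\eta\|w\|\|\alpha\|.$$
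Also by (4), $\alpha^\top(F^\top HF-S)\alpha=w^\top Hw$. Both bounds follow. ■

**Lemma 10** *Let $A$ simulate $M$ with accuracy $\delta$ and parameters $(\tau,\gamma,\Gamma)$. Put $\delta'=\min\{\gamma/2,\ \tau\delta/(2\Gamma^2)\}$.*

1. *If $A'$ is symmetric and $\|A'-A\|\le\delta'$, then $A'$ simulates $M$ with accuracy $2\delta$ and parameters $(\tau,\gamma/2,2\Gamma)$.*
2. *Let $H$ simulate $A$ with accuracy $\delta'$ and parameters $(\tau',\gamma',\Gamma')$, and let both simulations be free. Then $H$ freely simulates $M$ with accuracy $2\delta$ and parameters*
$$\Big(\tau\tau',\ \frac{\min\{\gamma',\tau'\gamma/2\}}{1+\Gamma'^2},\ 2\Gamma\Gamma'\Big).$$

**Proof** For the first claim, apply Lemma 9 to $A'$, with $F$ the extension for $A$ and $\eta=\delta'\Gamma$. The extension changes by at most $\Gamma$. The Schur complement changes by at most $\delta'\Gamma^2+2\delta'^2\Gamma^2/\gamma\le\tau\delta$.

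For the second, let $E'$ and $S'$ belong to $H$. Write a vector as $a=E'\beta+w$ with $w$ supported on the nodes of $H$. Then
$$a^\top Ha=\beta^\top S'\beta+w^\top Hw,\qquad\|a\|^2\le(1+\Gamma'^2)(\|\beta\|^2+\|w\|^2).$$
Now apply the first claim to $A'=S'/\tau'$. ■

### 3.2. The reductions

**Theorem 11** *A Schur complete kernel is hard.*

**Proof** Take an instance $(M,q,\delta)$ of (3). Simulate

$$\widetilde M=\begin{pmatrix}M&-q\\-q^\top&0\end{pmatrix}$$

with accuracy $\delta/(2n+2)$ by the Gram matrix $K$ of $N$ points, with terminals $x_1,\dots,x_{n+1}$. Put $\mu=\Gamma(n+1)+1$. Choose a rational $\varepsilon_0\in(0,\frac14]$ with

$$N\varepsilon_0<\gamma,\qquad(1+\Gamma N)\varepsilon_0\le\min\{1,\tau\delta/2\}.$$

*The nodes stay in equilibrium.* Let $a\in W$ have terminal part $\tilde\alpha\in[-1,1]^{n+1}$ and node entries in $[-\mu,\mu]$. Let $h=Ka+b\mathbf 1$, and suppose that at every node

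$$a_j<\mu\Rightarrow h_j\ge-\varepsilon_0,\qquad a_j>-\mu\Rightarrow h_j\le\varepsilon_0. \tag{5}$$

Put $w=a-E\tilde\alpha\in W_0$. The entries of $E\tilde\alpha$ have modulus at most $\mu-1$. So $w_j>0$ implies $a_j>-\mu$, and $w_j<0$ implies $a_j<\mu$. By (4) and (5),
$$\gamma\|w\|^2\le w^\top Kw=w^\top h\le\varepsilon_0\|w\|_1.$$
Hence $\|w\|<1$. Every node therefore has $|a_j|<\mu$, and so $|h_j|\le\varepsilon_0$. Since $E^\top\mathbf 1=0$, we also have $E^\top h=S\tilde\alpha$. This gives

$$|h_i-(S\tilde\alpha)_i|\le\Gamma N\varepsilon_0\quad\text{at every terminal}. \tag{6}$$

Suppose moreover that $\tilde\alpha=(\alpha,-1)$, and that (5) holds at $x_1,\dots,x_n$ with $1$ in place of $\mu$. Since $(\widetilde M\tilde\alpha)_i=(M\alpha+q)_i$ for $i\le n$, it follows from (6) that $\alpha$ solves (3). We now enforce these conditions.

*Regression.* Take $C=1$ and $\varepsilon=\varepsilon_0$. Use $\mu$ copies of each node and one copy of each terminal. All labels are $0$, except that $x_{n+1}$ receives a label below $-(n+1)\|S\|-2$.

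Given an $\varepsilon$-stationary point, add the coefficients of the copies of each point to obtain $a$. Then (2) gives (5) at the nodes, and its analogue at $x_1,\dots,x_n$. By (6), $f(x_{n+1})$ exceeds its label by more than $\varepsilon$. So its coefficient is $-1$, as required.

*Classification.* Use $2\mu$ positive and $\mu$ negative copies of each node. Use two positive copies and one negative copy of each of $x_1,\dots,x_n$, and one negative copy of $x_{n+1}$. Let $m$ be the sample size. Choose $C\le1$ with $Cm\max|K_{ij}|\le\frac14$, and put $\varepsilon=C\varepsilon_0$.

Positive examples outnumber negative ones and the coefficients sum to zero. So some positive example has a coefficient below $C$, and there $f\ge\frac34$. As $f$ varies by at most $\frac12$ on the sample, $f\ge\frac14$ on all of it. By (2), every negative example has coefficient $-C$.

Add the coefficients of the copies of each point and divide by $C$ to obtain $a$. Let $h$ be the vector of values of $(f-1)/C$. Then $a_{n+1}=-1$, and (2) at the positive examples gives all the other required conditions. With Proposition 3, both problems are CLS-complete.

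*Hard constraints.* Let $A$ be the adjacency matrix of a graph on $n$ vertices with independence number $\iota$. It is NP-hard to decide whether $\iota\ge\kappa$ for a given integer $\kappa\ge1$. With accuracy $\delta=1/(100n^2)$, simulate

$$M=\begin{pmatrix}I+2A&\mathbf 1\\\mathbf 1^\top&-1\end{pmatrix},\qquad\text{and put}\qquad q=-\big(1,\dots,1,\kappa-\tfrac12\big)^\top.$$

Impose $f=0$ at the nodes and $f(x_i)\ge-\tau q_i$ at the terminals. By (4), some offset makes $f$ vanish at the nodes exactly when the coefficient vector is $E\alpha$. The terminal values are then $S\alpha$. So, with $M'=S/\tau$, a stationary point exists exactly when the system

$$\alpha\ge0,\qquad M'\alpha+q\ge0,\qquad\alpha^\top(M'\alpha+q)=0 \tag{7}$$

is solvable.

Suppose $\iota\ge\kappa$ and let $U$ be a maximum independent set. The vector $M\mathbf 1_U+q$ vanishes on $U$ and is at least $\frac12$ elsewhere. Let $\alpha$ be supported on $U$ and solve $M'_{UU}\alpha_U=\mathbf 1$. Then $\|\alpha-\mathbf 1_U\|\le2\delta\sqrt n$. As $\|M\|\le2n$, we get $\|M'\alpha-M\mathbf 1_U\|<\frac12$, so $\alpha$ solves (7).

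Conversely, let $\alpha=(v,u)$ solve (7), with $u$ the last coordinate, and put $X=\mathbf 1^\top v$. The last inequality gives $X-u+\delta(X+u)\ge\kappa-\frac12$. Hence $u\le2X$ and $(1+\delta)X\ge\kappa-\frac12$. For $v\ge0$ we have $v^\top(I+A)v\ge X^2/\iota$ (Motzkin & Straus, 1965). Complementarity in the first $n$ rows therefore gives
$$X\ge X^2/\iota-3\delta X^2.$$
Thus $\kappa-\frac12\le\iota(1+\delta)/(1-3\delta n)<\iota+\frac12$, and $\iota\ge\kappa$. ■

Repeated points are only a convenience. Moving each copy by a sufficiently small amount, of polynomial bit length, changes the values of $f$ by less than half the tolerance.

## 4. Simulation in Unbounded Dimension

We first abstract Example 1.

**Definition 12 (Tile)** *Let $K(t)$, $0\le t\le1$, be a continuous family of symmetric matrices with one terminal and a positive definite node block. Let $c(t)$ be the free extension of the terminal value $1$, and put*
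$$\sigma(t)=c(t)^\top K(t)c(t),\qquad\chi(t)=\mathbf 1^\top c(t).$$
*The family is a tile if $\sigma(0)>0>\sigma(1)$.*

The vector $K(t)c(t)$ equals $\sigma(t)$ at the terminal and $0$ at the nodes.

**Proposition 13** *Let $\psi$ be efficient on $[-1,1]$, with $\psi(0)=0$, $\psi(1)>0$ and $\psi'(0)\ne0$. Suppose that $\psi[R]$ is not positive semidefinite for some correlation matrix $R$. Given $M$ and $\delta$, one can compute in polynomial time a rational positive definite correlation matrix $R^*$ such that $\psi[R^*]$ is a balanced simulation of $M$ with accuracy $\delta$. The parameters are computed as well, and $\Gamma$ is polynomially bounded.*

**Proof** *A tile.* By continuity, $\psi[R]$ fails to be positive definite for some positive definite correlation matrix $R$. Choose one of least size, and make its first index the terminal. By minimality the node block of $\psi[R]$ is positive definite, so its free Schur complement is at most $0$.

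If it equals $0$, add a node whose correlation is a small $w\ne0$ with the terminal and $0$ with the other nodes. This keeps $R$ positive definite and lowers the Schur complement by $\psi(w)^2/\psi(1)>0$. All conditions are now strict, so we may take $R$ rational.

Obtain $R(t)$ by multiplying the off-diagonal entries of the first row and column by $t$. Then $R(t)=(1-t)R(0)+tR\succeq c_0I$ for a constant $c_0\in(0,1]$. The family $\psi[R(t)]$ is a tile whose node block does not depend on $t$.

*Assembly.* Start from the block diagonal matrix with blocks $R(t_1),\dots,R(t_n)$ and an identity block of $G$ further nodes. Insert a correlation $s_{ij}$ between terminals $i$ and $j$, and call the result $R^*$. If $|s_{ij}|\le c_0/(2n)$, then $R^*\succeq\frac12c_0I$.

The node block $Z$ of $\psi[R^*]$ does not depend on the $t_i$ or the $s_{ij}$. Its eigenvalues are bounded below by a positive constant. Put $Q=\mathbf 1^\top Z^{-1}\mathbf 1\ge G/\psi(1)$.

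The free extension of $\alpha$ equals $\alpha_ic(t_i)$ on block $i$ and $0$ on the further nodes. Its entries sum to $\xi=\sum_i\chi(t_i)\alpha_i$. Adding a node vector $\beta$ increases the form by $\beta^\top Z\beta$, whose minimum subject to $\mathbf 1^\top\beta=-\xi$ is $\xi^2/Q$. So the balanced Schur complement is

$$S_{ii}=\sigma(t_i)+\frac{\chi(t_i)^2}{Q},\qquad S_{ij}=\psi(s_{ij})+\frac{\chi(t_i)\chi(t_j)}{Q}\quad(i\ne j). \tag{8}$$

*Tuning.* Since $\psi'(0)\ne0$, there are positive rational constants $c_1\le c_0/2$ and $c_2<\min\{\sigma(0),-\sigma(1)\}$ with the following property. For every $n$, the two values $\psi(\pm c_1/n)$ have opposite signs and modulus at least $c_2/n$. Choose $G=O(n)$ and a rational $\tau>0$ with
$$\max_t\chi(t)^2/Q+\tau\max_{i,j}|M_{ij}|<c_2/n.$$
By (8), $S_{ii}-\tau M_{ii}$ changes sign for $t_i\in[0,1]$. Once the $t_i$ are fixed, $S_{ij}-\tau M_{ij}$ changes sign for $|s_{ij}|\le c_1/n$. Bisection makes each of these differences at most $\tau\delta/n$ in modulus.

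Finally, apply Lemma 9 with the map $F$ that puts $-\sum_i\alpha_i$ on one node. It bounds $\|E\|$ by a polynomial in $n$. ■

**Proof of Theorem 4** The easy case is Proposition 3. On the sphere of radius $\varrho$ we can write
$$k(\varrho u,\varrho u')=\text{const}+\psi_\varrho(\langle u,u'\rangle),\qquad\psi_\varrho(0)=0.$$
The constant has no effect on vectors with zero sum.

Suppose $\psi_\varrho$ satisfies the hypotheses of Proposition 13 for some rational $\varrho>0$. Take rational approximations to $\varrho$ times the rows of a Cholesky factor of $R^*$. By efficiency and Lemma 10, polynomially many digits suffice. Then $k$ is Schur complete, and hard by Theorem 11. It remains to show that $k$ is cpd if there is no such $\varrho$.

In case 2, $\psi_\varrho(s)=\varphi(\varrho^2s)-\varphi(0)$. By (F3), applied for arbitrarily large $\varrho$, the function $\varphi-\varphi(0)$ is an everywhere convergent power series with nonnegative coefficients. Hence $k$ is cpd.

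In case 1, put $g(t)=\varphi(\sqrt t)$, so that $\psi_\varrho(s)=g(t-ts)-g(t)$ for $t=2\varrho^2$. Call $t>0$ *good* if $g(t)<g(0)$, $g$ is continuously differentiable near $t$, and $g'(t)\ne0$. Good values form an open set. It is nonempty because $g$ descends below $g(0)$ and is continuously differentiable outside a finite set.

For good $t$, all the matrices $\psi_\varrho[R]$ are positive semidefinite. This holds for rational $\varrho$ by assumption, and for the others by continuity. By (F3), $g$ is analytic on $(0,2t)$ and $g'<0$ on $(0,t]$.

Suppose the supremum $t^*$ of the good values were finite. Then $g$ would be analytic and nonconstant on $(0,2t^*)$, with $g(t^*)<g(0)$. Values slightly above $t^*$ would be good, a contradiction. So $k$ is cpd on spheres of arbitrarily large radius in every dimension.

Lift a finite subset of $\mathbb R^d$ to such spheres by $x\mapsto(x,\sqrt{\varrho^2-\|x\|^2})$. The distances converge to the original ones as $\varrho\to\infty$. Hence $k$ is cpd. ■

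In case 2, the proof shows that the kernel is hard unless $\varphi-\varphi(0)$ is an everywhere convergent series with nonnegative coefficients. A bounded nonconstant function is not such a series. Therefore $\tanh(a\langle x,x'\rangle+c)$ is hard for all rational $a>0$ and $c$. Its indefiniteness was shown by Smola et al. (2000).

## 5. Simulation in Fixed Dimension

In fixed dimension we cannot prescribe the interactions of all pairs of tiles. We place the tiles on a square lattice instead, where only neighbours interact appreciably, and transmit interactions along wires. The use of mediators follows the gadget constructions for spin systems (Oliveira & Terhal, 2008; De las Cuevas & Cubitt, 2016). The additional difficulty is that every interaction must come from the positions of points under one given kernel.

Throughout this section $d\ge2$, $\varphi$ is efficient and has short range, and $k$ is not positive semidefinite on $\mathbb R^d$. Definition 5 implies $|\varphi(r)|=O(2^{-r})$, and $\varphi$ has constant sign on $[\rho_0,\rho)$. All simulations are free until Section 5.4.

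### 5.1. From matrices to planar matrices

The *graph* of a symmetric matrix has an edge for each nonzero off-diagonal pair. The crossing used below is the linear version of the exclusive-or crossover for circuits (McColl, 1981).

**Lemma 14** *Given $M$ and $\delta$, one can compute in polynomial time a rational matrix that simulates $M$ with accuracy $\delta$ and whose graph is planar of maximum degree at most three. The parameters are computed as well, and $\Gamma$ is polynomially bounded.*

**Proof** We use one penalty argument twice. Let $P$ be a positive semidefinite integer matrix of size $N$. Suppose its null space is the range of a map $F$ as in Lemma 9, with bounded entries. Let $H$ satisfy $F^\top HF=M$.

The node block of $P$ is positive definite with determinant at least $1$, so its eigenvalues are at least $(1+\|P\|)^{-N}$. Lemma 9 applies to $\Lambda P+H$ with
$$\gamma=\Lambda(1+\|P\|)^{-N}-\|H\|,\qquad\eta=\|H\|\|F\|.$$
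Hence a $\Lambda$ of polynomial bit length gives any required accuracy, with $\|E\|\le\|F\|+1$.

First draw the complete graph on the terminals with straight edges, no three of which meet at a crossing. Orient the edge $ij$ from $i$ to $j$ for $i<j$. The crossings cut the edges into pieces. Introduce one variable at each crossing and one in the middle of each piece.

Let $P$ be the sum of the following squares. For the first piece $u$ of the edge $ij$, include $(u-\alpha_i)^2$. For a crossing $z$ with incoming pieces $u,v$ and corresponding outgoing pieces $u',v'$, include
$$(z-u-v)^2+(z-u'-v)^2+(z-u-v')^2.$$
The sum vanishes exactly when every piece of each edge $ij$ equals $\alpha_i$ and $z=u+v$ at each crossing. Let $H$ represent $\sum_iM_{ii}\alpha_i^2+2\sum_{i<j}M_{ij}u_{ij}\alpha_j$, where $u_{ij}$ is the last piece of $ij$.

The pairs $(u,v)$, $(u',v)$ and $(u,v')$ are consecutive around $z$, so their edges can be drawn in the corners of the crossing. Thus $\Lambda P+H$ has a planar graph.

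Next replace each non-isolated variable by a path of copies, one for each incident edge, in their cyclic order. Assign each off-diagonal entry to the corresponding copies. Assign the diagonal entry to the first copy, which serves as the terminal. Apply the penalty argument to the squared differences of consecutive copies. The resulting graph is planar with degree at most three. Lemma 10 combines the two steps. ■

### 5.2. Tiles with ports

A *geometric tile* is a finite family of points of $\mathbb R^d$, moving affinely in $t$ between rational positions, whose Gram matrices form a tile. Let $e$ range over the four directions $\pm e_1,\pm e_2$. The *cross of size $L$* is the union of the four segments $[0,Le]$.

**Lemma 15** *There are constants $r_0>0$ and $L\ge5r_0$, four rational points $z_e$ called ports, and sixteen geometric tiles with the following properties.*

1. *Each tile stays within distance $r_0$ of the cross of size $L$, and $\|z_e-Le\|\le r_0$.*
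2. *Each $z_e$ is a fixed node of each tile. For all $t$ it is the unique point of the tile that maximizes $\langle\cdot,e\rangle$.*
3. *The four port entries of $c(t)$ never vanish, and the sixteen tiles realize all sixteen sign patterns.*

**Proof** We may scale $\varphi$ so that $\varphi(0)=1$. Fix $h_1>0$ with $\varphi(h_1)=\frac12$.

*The core.* Take a smallest set of distinct points whose Gram matrix is not positive definite. Make one point the terminal. The node block is positive definite by minimality.

Move the terminal to infinity along a ray that misses the nodes. The Schur complement starts nonpositive and tends to $1$, so it has a last zero. At this zero the extension is a null vector of the Gram matrix, and by minimality none of its entries vanishes. Rotate so that the points of this configuration have distinct first coordinates and distinct second coordinates.

Now let the terminal approach this position from farther out on the ray as $t$ runs from $0$ to $1$. Then $\sigma>0$ on $[0,1)$ and $\sigma(1)=0$. Take the segment of length at most $\min\{1,\rho/100\}$, and short enough that the signs of the entries of $c$ and the two coordinate orders do not change. Call this family the *core*.

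Let $p_e(t)$ be the core point that is extreme in direction $e$. It leads the others in that direction by at least a constant $h>0$.

*The legs.* Put $z_e=p_e(1)+Le$, with $L$ to be chosen. Each leg has two variants. In the first let $z'_e=z_e$, and in the second let $z'_e=z_e-h_1e$. Divide the segment from $p_e(t)$ to $z'_e$ into $\nu$ equal steps and put a node at the end of each step. In the second variant add $z_e$ as a further node. Write $w$ for the value of $\varphi$ at the step length, and $c_p$ for the coefficient at $p_e$.

Suppose first that $\rho=\infty$. Take $\nu=1$ and let $L\to\infty$. The Gram matrix tends, uniformly in $t$, to the block diagonal matrix of the core and the four legs. So the node block is positive definite, and $\sigma$ and the core entries of $c$ tend to their previous values.

Among the distances from a given leg to the rest of the configuration, that from $z'_e$ to $p_e$ is smallest by a fixed positive margin. By Definition 5, all the other Gram entries between this leg and the rest are $o(w)$. The equations $Kc=0$ on the leg then give the port coefficient
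$$-w\,(c_p+o(1))\quad\text{or}\quad\tfrac23w\,(c_p+o(1))$$
in the first and second variant, respectively.

Suppose next that $\rho<\infty$. Fix $0<\eta<\min\{h,h_1,\rho/10,\rho-\rho_0\}$, put $L=\nu(\rho-\eta)$, and take $\nu$ large. Each step equals $(\rho-\eta)e+O(1/\nu)$, so $w\ne0$.

A leg node is then more than $\rho$ away from every point except its neighbours along the leg, counting $p_e$ as the start of the leg. For the core, the same leg and the opposite leg, this follows by comparing coordinates in direction $e$. For a perpendicular leg, both of the first two coordinates differ by at least $0.8\rho$.

Thus each leg has a tridiagonal Gram matrix $G$ and is attached to the core by the single entry $w$. As $\eta\to0$, with $\nu$ correspondingly large, we have $w\to0$ and eventually $G\succeq\frac14I$. Eliminating the legs changes the core matrix by $O(w^2)$, uniformly in $\nu$. Again the node block is positive definite, and $\sigma$ and the core entries of $c$ tend to their previous values. By Cramer's rule the port coefficient in the two variants is
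$$(-w)^\nu c_p/\det G\quad\text{or}\quad-\tfrac12(-w)^\nu c_p/\det G.$$

*Conclusion.* In both cases the two variants give nonzero port coefficients of opposite signs. The four legs can be chosen independently, which gives property 3. For sufficiently weak legs, $\sigma(0)>0$.

At $t=1$, the old null vector extended by zeros gives the form the value $0$. It is not the unique minimizer, because the minimizer is nonzero at the ports. Hence $\sigma(1)<0$.

Properties 1 and 2 hold for large $L$, with $r_0$ independent of $L$. After enlarging $r_0$, all requirements are stable under small perturbations that keep the ports fixed in $t$ and common to the tiles. So the positions can be made rational. ■

### 5.3. From planar matrices to Gram matrices

**Proposition 16** *Let $A$ be a rational symmetric matrix whose graph is planar of maximum degree at most three, and let $\delta>0$. One can compute in polynomial time rational points of $\mathbb R^d$ whose Gram matrix simulates $A$ with accuracy $\delta$. The parameters are computed as well, and $\Gamma=O(1)$.*

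**Proof** *Layout.* The graph can be drawn in polynomial time on a grid of polynomial size, with vertices at lattice points and edges along internally disjoint lattice paths (Tamassia & Tollis, 1989). Magnify the drawing by a factor of four.

The interior lattice points of an edge form its *wire*. Each vertex has an unused lattice neighbour; select one as its *pendant*. Let $V$ be the set of all these *sites*: vertices, wire points and pendants. Two sites are adjacent in $\mathbb Z^2$ only if they are consecutive on an edge, or are a vertex and its pendant.

*Spacing.* Let $B$ be a large integer, to be chosen polynomial in the input length. For $j\le B+1$, find by bisection a rational $s_j\in[\rho_0,\rho)$ such that $|\varphi(s_j)|$ is within a factor of two of $2^{-jB}$.

Since $s_j\le jB+O(1)$, we cannot have $s_{j+1}>\sqrt2\,s_j$ for all $j\le B$. Choose $j$ with $s_{j+1}\le\sqrt2\,s_j$, and put $s=s_j$ and $\theta=2^{-jB}$. Then

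$$\tfrac12\theta\le|\varphi(s)|\le2\theta,\qquad|\varphi(r)|\le2^{1-B}\theta\quad\text{for }r\ge\sqrt2\,s. \tag{9}$$

Also $s\to\rho$ as $B\to\infty$.

Put $u_i=z_{e_i}-z_{-e_i}+se_i$ for $i=1,2$. At the site $v=(v_1,v_2)$ place one of the sixteen tiles, at a parameter $t_v$, translated by $v_1u_1+v_2u_2$.

Consider two sites at $\ell_1$-distance $\lambda\ge2$. Crosses of size $L$ at the corresponding points of $(2L+s)\mathbb Z^2$ are at distance at least $\lambda(L+s)/\sqrt2$. Since $\|u_i-(2L+s)e_i\|\le2r_0$, the two tiles are at distance at least

$$\lambda(L+s)/\sqrt2-2r_0\lambda-2r_0\ \ge\ \sqrt2\,s. \tag{10}$$

For adjacent sites $v,v'$, the facing ports are at distance exactly $s$. By property 2 of Lemma 15, all other pairs are farther apart by a fixed positive margin. Let $K_{vv'}$ be the Gram block between the two tiles and define their *coupling*
$$J_{vv'}=c_v(t_v)^\top K_{vv'}\,c_{v'}(t_{v'})/\theta.$$
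By Definition 5, it equals $\varphi(s)/\theta$ times the product of the two port coefficients, up to an error that tends to zero uniformly as $B\to\infty$. So for large $B$,
$$J_-\le|J_{vv'}|\le J_+$$
with rational constants $0<J_-\le1\le J_+$. The sign of $J_{vv'}$ is determined by the choice of tiles.

*Tuning.* We define a matrix $A^\sharp$ indexed by $V$. Its off-diagonal entries are $J_{vv'}$ for adjacent sites and $0$ otherwise. To *tune* a site to a target $d(t)$ means to find by bisection a rational $t_v$ with
$$|\sigma_v(t_v)/\theta-d(t_v)|\le2^{-B},$$
and to set $A^\sharp_{vv}=d(t_v)$. For large $B$ this is possible whenever $0<d(t)\le2^{B/2}$ on $[0,1]$, because $\sigma_v(0)/\theta\ge2^B\sigma_v(0)$ and $\sigma_v(1)<0$. Put

$$D=10J_+,\qquad\tau=\frac{(J_-/D)^{|V|}}{1+\max|A_{ij}|}.$$

We tune in three rounds.

First, tune to $D$ every vertex and every wire site except the first site of each wire. Any of the tiles may be used here.

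Second, consider a wire of $\ell$ sites joining the vertices $i$ and $j$, with successive couplings $J_0,\dots,J_\ell$. Let $T$ be its tridiagonal block in $A^\sharp$, and let $T'$ be $T$ without the first site. Eliminating the wire creates between $i$ and $j$ the entry

$$\frac{(-1)^\ell J_0\cdots J_\ell}{\det T},\qquad\text{where }\det T=\big(T_{11}-J_1^2(T'^{-1})_{11}\big)\det T'.$$

Choose the tile at the first site so that the numerator has the sign of $A_{ij}$. Tune that site to

$$d(t)=J_1^2(T'^{-1})_{11}+\frac{|J_0\cdots J_\ell|}{\tau|A_{ij}|\det T'},$$

where only $J_0$ and $J_1$ depend on $t$. We have $T'\succeq8J_+I$ and $1\le\det T'\le D^{\ell-1}$. Therefore
$$D\le d(t)\le J_++\frac{J_+^{|V|}}{\tau|A_{ij}|}.$$
The upper bound does not depend on $B$, so tuning is possible for polynomially large $B$. The entry created is exactly $\tau A_{ij}$. Moreover $T\succeq8J_+I$, so eliminating the wire lowers the diagonal entry at each end by at most $J_+/8$.

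Third, after the wires are eliminated, vertex $i$ has a diagonal entry $D_i\in[9J_+,10J_+]$. Place any tile at its pendant and let $J(t)$ be the coupling between them. Tune the pendant to
$$d(t)=\frac{J(t)^2}{D_i-\tau A_{ii}}\in\Big[\frac{J_-^2}{11J_+},\ \frac{J_+}{8}\Big].$$
Eliminating the pendant turns $D_i$ into $\tau A_{ii}$.

No tuning step changes a quantity used in an earlier step. Hence the Schur complement of $A^\sharp$ on the vertices is exactly $\tau A$. Its node block is block diagonal with eigenvalues at least $J_-^2/(11J_+)$. Its block between nodes and vertices has norm at most $4J_+$. So $A^\sharp$ simulates $A$ with constant $\gamma$ and $\Gamma$, and with $\tau$ independent of $B$.

*The error.* Let $K$ be the Gram matrix of all the points, with one terminal per tile. Entries between different tiles are $O(\theta)$. So for large $B$ the node block is bounded below by a positive constant.

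Let $F$ extend the value at each site $v$ by $c_v(t_v)$. The node rows of $KF$ have norm $O(|V|\theta)$. By (9), (10) and the tuning,
$$\|F^\top KF/\theta-A^\sharp\|=O(|V|2^{-B}).$$
By Lemma 9, $K$ simulates $A^\sharp$ with scale $\theta$, accuracy $O(|V|^22^{-B})$ and $\Gamma=O(1)$. For polynomially large $B$, Lemma 10 completes the proof. ■

### 5.4. The offset

To pass from free to balanced simulation, we need a tile that absorbs the sum of the coefficients at almost no cost.

**Lemma 17** *There is a geometric tile for which $\sigma$ and $\chi$ have no common zero.*

**Proof** Scale so that $\varphi(0)=1$. Freeze the core from Lemma 15 at a parameter where its Schur complement is a small $\xi>0$. Let $c^0$ be its extension and $\chi^0=\mathbf 1^\top c^0$. Let $p$ be its extreme point in direction $e_1$. The entry $c^0_p$ stays bounded away from zero as $\xi\to0$.

Add a node at $p+re_1$. In a second variant, add another at $p+(r+h_1)e_1$. Put $w=\varphi(r)c_p^0$, and let $r$ decrease through an interval of $[\rho_0,\rho)$ on which $|w|$ grows from $\frac12\sqrt\xi$ to $2\sqrt\xi$. As $\xi\to0$ we have $r\to\rho$. So all other entries between the core and the new nodes are $o(\sqrt\xi)$.

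Minimizing over the nodes changes the core coefficients by $O(\xi)$. Up to $o(\sqrt\xi)$, the new coefficients are $-w$ in the first variant and $(-\frac43w,\frac23w)$ in the second. The two variants therefore give

$$\sigma=\xi-w^2+o(\xi),\qquad\chi=\chi^0-w+o(\sqrt\xi),$$

$$\sigma=\xi-\tfrac43w^2+o(\xi),\qquad\chi=\chi^0-\tfrac23w+o(\sqrt\xi).$$

Both are tiles for small $\xi$. A common zero of $\sigma$ and $\chi$ forces $|\chi^0|=(1+o(1))\sqrt\xi$ in the first variant and $|\chi^0|=(1+o(1))\sqrt{\xi/3}$ in the second. These cannot both hold, so one variant has no common zero. This property survives a small perturbation to rational positions. ■

**Proof of Theorem 6** The easy case is Proposition 3. Otherwise, Lemma 14, Proposition 16 and Lemma 10 give $N$ points whose Gram matrix freely simulates any given $M$ to any given accuracy. Let $E$ and $S$ be its extension and Schur complement, and $(\tau,\gamma,\Gamma)$ its parameters.

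Let $\eta=2^{-B}$ for a new large $B$. Tune the tile of Lemma 17 so that $\sigma\in[\eta,2\eta]$. By compactness, $|\chi|$ is then bounded below by a positive constant. The Gram matrix of this tile is bounded below by a constant multiple of $\eta$.

Add all its points as nodes, so far away that their Gram entries with the old points have modulus at most $\eta^2$. For large $B$, the node block of the new Gram matrix $K$ is bounded below by a constant multiple of $\eta$. The map

$$F\alpha=\Big(E\alpha,\ -\frac{\mathbf 1^\top E\alpha}{\chi}\,c\Big)$$

takes values in the vectors with zero sum. For some $P$ polynomial in $N$ and $\Gamma$ and independent of $B$, the node rows of $KF$ have norm at most $P\eta$, and $\|F^\top KF-S\|\le P\eta$.

By Lemma 9, the balanced extension has norm at most $\|F\|+O(P)$, and the balanced Schur complement is $S+O(P^2\eta)$. Choosing $B$ polynomially large shows that $k$ is Schur complete. Theorem 11 shows that it is hard. ■

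## 6. Conclusion

The representer theorem survives the loss of positivity. For the kernels covered by Theorems 4 and 6, training a support vector machine to high accuracy in polynomial time does not survive the loss of convexity, unless CLS is tractable. Under hard constraints, it is even NP-hard to decide whether the stationary point assumed by the representer theorem exists. The cause is that one neutral vector, copied and weakly coupled, generates all symmetric matrices.

We have not settled dimension one, or kernels without short range in fixed dimension, such as the hyperbolic tangent and the thin plate spline. Radial kernels with $\varphi(r)\ge\varphi(0)$ for all $r$, such as the multiquadric with a positive sign, are also outside our theorems.
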